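# Sparse projections onto the simplex in Gaussian kernel norms: matching the $s$-sparse optimum with $O(s^2d)$ kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse kernel density estimation minimizes a quadratic loss over the sparse points of the simplex. Its kernel matrix can be arbitrarily ill-conditioned, so the usual guarantees for sparse optimization give no useful bound. We show that conditioning is irrelevant for Gaussian kernels of a common bandwidth. For any finite list of centers in $\mathbb R^d$ and any linear term, we find a probability vector with $O(s^2d)$ nonzero entries whose loss is at most the best $s$-sparse loss plus $\varepsilon$. The algorithm is deterministic. In a real-arithmetic model, its running time is polynomial in the input size and $\log(1/\varepsilon)$.

For compressing a given finite mixture, the same sparsity matches the best $s$-component mixture with *arbitrary* centers. If we may also move our own centers, $O(s^4)$ components suffice in every dimension. With fixed centers, the compression bound is sharp up to a constant when $s=d+1$. Under the exponential time hypothesis, no polynomial-time algorithm for the first problem has a computable sparsity bound depending on $s$ alone.

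## 1 Introduction

The $\ell_1$-norm is constant on the simplex, so it cannot sparsify a probability vector. Kyrillidis, Becker and Cevher [1] therefore impose sparsity directly. They prove that selecting the $s$ largest entries and then projecting onto the simplex gives the exact sparse Euclidean projection. Beck and Hallak [2] extend this to symmetric sets.

Such a projector is used inside a gradient method, which in general finds only a critical point of the loss. Global guarantees for methods of this type require a restricted condition number $\kappa$. Without the simplex constraint, hard thresholding matches the $s$-sparse optimum using $O(\kappa^2s)$ nonzeros [4], and adaptive regularization uses $O(\kappa s)$ [5]. Under a form of the small-set expansion hypothesis, no smaller power of $\kappa$ is possible in polynomial time [6].

Consider now the density estimation problem of [1, §5.2]; see also [3]. One places a Gaussian kernel at each sample point and minimizes the integrated squared error over sparse mixture weights. Two centers at distance $\eta$ already force $\kappa\gtrsim\eta^{-2}$, so the bounds above deteriorate as more data arrive. We ask whether an efficient algorithm can compete with the global optimum of this problem on every data set.

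**Contributions:** For Gaussian kernels of a common bandwidth, we prove the following.

1. The best $s$-sparse quadratic loss can be matched to within $\varepsilon$ by $O(s^2d)$ of the given kernels (Theorem 1). This count does not depend on $\varepsilon$, the bandwidth, or the number and positions of the centers.
2. Every finite mixture can be compressed to $O(s^2d)$ of its own components, or to $O(s^4)$ new ones, with $L^2$ error no larger than that of the best $s$-component mixture with free centers (Theorem 2).
3. The first compression bound is tight when $s=d+1$. Under standard complexity assumptions, the dimension cannot be removed from Theorem 1 (Theorem 3).
4. The resulting density estimator satisfies a sparsity oracle inequality for bounded densities, with no coherence condition on the dictionary (Corollary 1).

The main tool is Lemma 2. It says that squaring the Gaussian kernel *squares* its low-rank approximation error, at a cost polynomial in the rank and the dimension.

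We know of no earlier polynomial-time guarantee for this problem with sparsity polynomial in $s$ and $d$ alone. The closest results that avoid condition numbers have sparsity growing with the accuracy: $O(1/\varepsilon)$ for Frank–Wolfe [7], a power of $1/\varepsilon$ for kernel coresets [8], and $O(s/\varepsilon^3)$ for nonnegative systems in $\ell_1$ [9]. Sparse kernel means [10] and positively weighted kernel quadrature [11] have error bounds in terms of covering radii and kernel eigenvalues, with no comparison to the sparse optimum. Recent results on overparameterized kernel discrepancy minimization [12] need a number of particles depending on the target, or on its diameter and the accuracy.

Several ingredients are borrowed:

- Counting atoms by the rank of a moment matrix is classical [14], and our selector weights are those of MUSIC [15].
- Alternating a convex program with an eigenspace update is a known rank heuristic [16]. Learning a penalty that is small at the optimum is the idea behind [5].
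- Our pruning step combines recombination, as in [11], with the constrained moves of discrepancy theory [17].
- The trace computation in Lemma 2 is in the spirit of the Berger–Shaw theorem [18].

**Notation:** We write $\Delta=\{\beta\in\mathbb R^p:\beta\ge0,\ \sum_i\beta_i=1\}$, and $\Sigma_s$ for the vectors with at most $s$ nonzero entries, where $1\le s\le p$. The entrywise product is $\circ$. Eigenvalues $\lambda_j$ and singular values $\sigma_j$ are in decreasing order. We identify two-fold tensors with operators, and $\|\cdot\|$ then denotes the Hilbert–Schmidt norm.

## 2 Preliminaries

**Problem statement:** Given $x_1,\dots,x_p\in\mathbb R^d$, put
$$K_{ij}=e^{-|x_i-x_j|^2},\qquad \|\beta\|_K^2=\beta^TK\beta .$$
After rescaling, $K$ is the $L^2$ Gram matrix of Gaussian densities with any common covariance.

**Problem 1.** *Given $c\in\mathbb R^p$, minimize $f(\beta)=\beta^TK\beta-c^T\beta$ over $\Delta\cap\Sigma_s$. Denote the minimum by $f_s^\star$.*

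This contains the cardinality-constrained density estimator of [1]. For $c=2Kw$, it is the sparse projection of $w$ onto the simplex in the norm $\|\cdot\|_K$.

**A reformulation:** Let $\mathcal F$ be the real Fock space [19], that is, the Hilbert space of power series in $z\in\mathbb R^d$ with orthonormal basis $z^\alpha/\sqrt{\alpha!}$. Define
$$\phi_x(z)=e^{x\cdot z-|x|^2/2},\qquad k_x=\phi_x\otimes\phi_x,\qquad T(\mu)=\int k_x\,d\mu(x).$$
Then $\langle\phi_x,\phi_y\rangle=e^{-|x-y|^2/2}$ and $\langle k_x,k_y\rangle=e^{-|x-y|^2}$. We abbreviate $\phi_i=\phi_{x_i}$ and $k_i=k_{x_i}$, and identify $\beta$ with the measure $\sum_i\beta_i\delta_{x_i}$. Thus
$$\|T(\beta)\|=\|\beta\|_K .$$
If $\mu$ is a probability measure, then $T(\mu)$ is positive semidefinite with trace one. Its rank is at most the number of atoms of $\mu$.

**Problem 2.** *Given $w\in\Delta$, minimize $\|T(\nu)-T(w)\|$ over all probability measures $\nu$ on $\mathbb R^d$ with at most $s$ atoms. Denote the infimum by $e_s(w)$.*

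This objective is the maximum mean discrepancy. Up to scale, it is the $L^2$ distance between the two Gaussian mixtures.

**Definition 1 (Spectral selector).** *For $\beta\in\Delta$, let $P$ project onto $s$ leading eigenvectors of $T(\beta)$, or onto its range if its rank is smaller. Define*
$$\omega_s(\beta)_i=\|(I-P)\phi_i\|^2,\qquad \tau_s(\beta)=\sum_{j>s}\lambda_j(T(\beta))=\omega_s(\beta)^T\beta .$$

For every subspace $V$ of dimension at most $s$, Ky Fan's principle gives
$$\tau_s(\beta)\le\sum_i\beta_i\operatorname{dist}(\phi_i,V)^2. \tag{1}$$
We also need a converse in which $V$ is spanned by kernels.

**Fact 1** (Guruswami and Sinop [20, Theorem 1.1])**.** *Given vectors $v_1,\dots,v_p$ and $\ell\ge s$, one can choose at most $\ell$ of them, deterministically in polynomially many operations, whose span $V$ satisfies*
$$\sum_i\operatorname{dist}(v_i,V)^2\le\frac{\ell+1}{\ell+1-s}\sum_{j>s}\lambda_j\Big(\sum_iv_i\otimes v_i\Big).$$

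Take $v_i=\sqrt{\beta_i}\,\phi_i$ and $\ell=2s-1$. We obtain a set $U$ of at most $2s-1$ centers with
$$V=\operatorname{span}\{\phi_u:u\in U\},\qquad \sum_i\beta_i\operatorname{dist}(\phi_i,V)^2\le2\tau_s(\beta). \tag{2}$$

**Remark 1.** *Running times count real operations, with exponentials, square roots and symmetric eigendecompositions as primitives. All computations are finite-dimensional. For example, the $\phi_i$ may be represented by the columns of a square root of the matrix $(e^{-|x_i-x_j|^2/2})_{ij}$.*

## 3 Efficient sparse projections in the kernel norm

When the centers are infinitely far apart, $T(\beta)=\operatorname{diag}(\beta)$. Then $\omega_s(\beta)$ vanishes on the $s$ largest entries of $\beta$, which is the greedy selection of [1]. For overlapping kernels, Algorithm 1 selects eigenvectors and penalizes each kernel by its squared distance from their span.

> **Algorithm 1: Spectral selector and simplex projector (SSSP)**
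>
> 1. Choose any $\beta^0\in\Delta$, and set $M=\lceil\log_2(4/\varepsilon)\rceil$.
> 2. For $t=1,\dots,M$:
>    - Set $\omega^t=\omega_s(\beta^{t-1})$ and $F_t(\beta)=f(\beta)+\frac1{4s}\langle\omega^t,\beta\rangle^2$. {Select}
>    - Find $\beta^t\in\Delta$ with $\max_{\gamma\in\Delta}\langle\nabla F_t(\beta^t),\beta^t-\gamma\rangle\le\varepsilon/2$. {Convex program}
> 3. Choose $t$ minimizing $F_t(\beta^t)$.
> 4. Return $\mathrm{Prune}(f,\beta^t,\omega^t,2048\,s^2d)$.

The iterates need not be sparse. Algorithm 2 removes their atoms, and we will show that the penalty in $F_t$ pays for all the removals.

> **Algorithm 2: $\mathrm{Prune}(f,\beta,\omega,m)$**
>
> While $N=|\operatorname{supp}\beta|>m$, restrict all vectors to $\operatorname{supp}\beta$ and do the following.
>
> 1. Form $H(\beta)=(\beta_i\beta_jK_{ij})_{ij}$.
> 2. Let $\Pi$ project onto the orthogonal complement of $\lfloor N/2\rfloor$ leading eigenvectors of $H(\beta)$ and the three vectors $\beta$, $\beta\circ\omega$, $\beta\circ\nabla f(\beta)$.
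> 3. Choose $i$ maximizing $\Pi_{ii}$, and let $\xi$ be the $i$th column of $\Pi$ divided by $\Pi_{ii}$.
> 4. Replace $\beta$ by $\beta-\beta\circ\xi$. {Delete atom $i$}
>
> Return $\beta$.

## 4 Main results

### 4.1 Matching the sparse optimum

**Theorem 1.** *For all centers in $\mathbb R^d$, all $c\in\mathbb R^p$ and all $\varepsilon\in(0,1)$, Algorithm 1 returns $\widehat\beta\in\Delta$ with*
$$\|\widehat\beta\|_0\le2048\,s^2d,\qquad f(\widehat\beta)\le f_s^\star+\varepsilon .$$
*It uses a number of operations polynomial in $p$, $d$ and $\log((2+\|c\|_\infty)/\varepsilon)$.*

The proof uses four lemmas. The first says that the penalty is small at every sparse vector near the current iterate.

**Lemma 1.** *If $\beta\in\Delta$ and $\nu\in\Delta\cap\Sigma_s$, then $\langle\omega_s(\beta),\nu\rangle\le\sqrt{2s}\,\|\beta-\nu\|_K$.*

*Proof.* Let $P$ be as in Definition 1, and let $P_\nu$ project onto the range of $T(\nu)$. Both have rank at most $s$, so $\|P_\nu-P\|^2\le2s$. By Ky Fan's principle, $\operatorname{tr}(P_\nu T(\beta))\le\operatorname{tr}(PT(\beta))$. Hence
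$$\langle\omega_s(\beta),\nu\rangle=\operatorname{tr}\big((P_\nu-P)T(\nu)\big)\le\operatorname{tr}\big((P_\nu-P)T(\nu-\beta)\big).$$
The Cauchy–Schwarz inequality completes the proof. □

The next lemma is where the Gaussian kernel matters. Write $\phi_x=a+q$, with $a\in V$ and a small residual $q\perp V$. Then
$$k_x=a\otimes a+(a\otimes q+q\otimes a)+q\otimes q. \tag{3}$$
The middle term is of first order in $q$, and for general vectors it can range over a space of very high dimension. For Gaussians, it stays within second order of a fixed small subspace.

**Lemma 2 (Squaring the error).** *Let $U\subset\mathbb R^d$ have at most $\ell$ points, and let $V=\operatorname{span}\{\phi_u:u\in U\}$. There is a subspace $X\subset\mathcal F\otimes\mathcal F$ with $\dim X\le(d+1)\ell(\ell+1)/2$ such that*
$$\operatorname{dist}(k_x,X)\le\sqrt{1+\ell d}\;\operatorname{dist}(\phi_x,V)^2\qquad\text{for all }x\in\mathbb R^d .$$

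*Proof.* We differentiate only finite sums of polynomials times exponentials of linear forms. On these functions, $\partial_j$ is adjoint to multiplication by $z_j$, and
$$\|z_jg\|^2=\|\partial_jg\|^2+\|g\|^2 .$$
Since $\partial_j\phi_u=u_j\phi_u$, the space $V$ is invariant under each $\partial_j$.

Let $P$ project onto $V$, and put $Q=I-P$, $a=P\phi_x$ and $q=Q\phi_x$. Within this proof, $x_j$ denotes the $j$th coordinate of $x$. From $(\partial_j-x_j)\phi_x=0$ we get
$$b_j:=(\partial_j-x_j)q=-(\partial_j-x_j)a\in V .$$

*Step 1: the vectors $b_j$ are small.* Let $(v_l)$ be an orthonormal basis of $V$. By adjointness and invariance,
$$\sum_l\|Pz_jv_l\|^2=\sum_{l,l'}\langle v_l,\partial_jv_{l'}\rangle^2=\sum_{l'}\|\partial_jv_{l'}\|^2 .$$
Subtracting this from $\sum_l\|z_jv_l\|^2$ gives $\sum_l\|Qz_jv_l\|^2=\dim V\le\ell$. Since $q\perp V$, we have $\langle b_j,v_l\rangle=\langle q,Qz_jv_l\rangle$. Therefore
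$$\|b_j\|^2\le\ell\,\|q\|^2. \tag{4}$$

*Step 2: a spectral gap.* Regard $\mathcal F\otimes\mathcal F$ as the Fock space in the variables $(z,z')$, and let
$$D_j=\partial_j\otimes I-I\otimes\partial_j .$$
The Fock norm is invariant under orthogonal changes of variables. In the variables $y=(z+z')/\sqrt2$ and $y'=(z-z')/\sqrt2$, we have $D_j=\sqrt2\,\partial/\partial y'_j$.

The sum $\sum_j\|\partial Z/\partial y'_j\|^2$ weights each squared orthonormal coefficient of $Z$ by its degree in $y'$. An antisymmetric tensor $Z$ is odd in $y'$, so all these degrees are at least one. Hence
$$\sum_j\|D_jZ\|^2\ge2\|Z\|^2 .$$
Thus $D=(D_1,\dots,D_d)$, restricted to antisymmetric tensors, has a left inverse $L$ of norm at most $1/\sqrt2$. Extend $L$ by continuity to the closure of its domain, and by zero on the orthogonal complement. It does not depend on $x$.

*Step 3: the middle term.* Take $Z=a\otimes q-q\otimes a$. Since $D_j=(\partial_j-x_j)\otimes I-I\otimes(\partial_j-x_j)$,
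$$D_jZ=-(a\otimes b_j+b_j\otimes a)-(q\otimes b_j+b_j\otimes q).$$
The first bracket lies in the space $S$ of symmetric tensors in $V\otimes V$. The second has squared norm $2\|q\|^2\|b_j\|^2\le2\ell\|q\|^4$, by (4). Applying $L$ gives
$$\operatorname{dist}\big(Z,L(S^d)\big)\le\sqrt{\ell d}\,\|q\|^2 .$$

The contraction $J=P\otimes Q-Q\otimes P$ maps $Z$ to $a\otimes q+q\otimes a$. Set $X=S+JL(S^d)$. This space is independent of $x$ and has dimension at most $(d+1)\dim S$. In (3), the first term lies in $S$, and $q\otimes q$ is orthogonal to the range of $J$. Hence $\operatorname{dist}(k_x,X)^2\le(\ell d+1)\|q\|^4$. □

**Lemma 3.** *Let $\beta\in\Delta$ and $r=4s^2d$. For every $j>r$,*
$$\lambda_j(H(\beta))\le\frac{8sd\,\tau_s(\beta)^2}{(j-r)^2}.$$

*Proof.* Choose $U$ as in (2), and apply Lemma 2 with $\ell=2s-1$. Then $\dim X\le r$ and $1+\ell d\le2sd$.

Let $W$ have columns $\beta_ik_i$, so that $H(\beta)=W^TW$. Project these columns onto $X^\perp$ to obtain $W'$. The difference $W-W'$ has rank at most $r$. The nuclear norm of $W'$ is at most the sum of its column norms, which is at most $2\sqrt{2sd}\,\tau_s(\beta)$. Consequently,
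$$\sigma_j(W)\le\sigma_{j-r}(W')\le\frac{2\sqrt{2sd}\,\tau_s(\beta)}{j-r}.\qquad\square$$

**Lemma 4.** *Let $\omega_i=\operatorname{dist}(\phi_i,V)^2$ for a subspace $V$ of dimension at most $s$. Let $\beta\in\Delta$, $A=\langle\omega,\beta\rangle$ and $m\ge16s^2d$. Then Algorithm 2 returns $\widehat\beta\in\Delta\cap\Sigma_m$ with*
$$f(\widehat\beta)\le f(\beta)+\frac{512\,sd\,A^2}{m}.$$

*Proof.* Consider a step with support size $N>m\ge16$. The rank of $\Pi$ is at least $N/2-3\ge N/4$, so $\Pi_{ii}\ge1/4$. It follows that
$$\xi_i=1,\qquad|\xi_l|\le\frac{\sqrt{\Pi_{ll}\Pi_{ii}}}{\Pi_{ii}}\le1,\qquad\|\xi\|_2^2=\frac1{\Pi_{ii}}\le4 .$$
The update therefore keeps $\beta$ nonnegative and deletes atom $i$. Orthogonality to $\beta$ and $\beta\circ\omega$ preserves both $\sum_l\beta_l$ and $\langle\omega,\beta\rangle$. By (1), $\tau_s(\beta)\le A$ throughout.

Orthogonality to $\beta\circ\nabla f(\beta)$ removes the linear change in $f$, so the step increases $f$ by exactly $\xi^TH(\beta)\xi$. We have $\lfloor N/2\rfloor+1-4s^2d\ge N/4$, and Lemma 3 gives
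$$\xi^TH(\beta)\xi\le4\lambda_{\lfloor N/2\rfloor+1}(H(\beta))\le\frac{512\,sd\,A^2}{N^2}.$$
Each value of $N$ occurs at most once, and $\sum_{N>m}N^{-2}\le1/m$. □

*Proof of Theorem 1.* Let $\nu$ solve Problem 1, and put $\rho_t=\|\beta^t-\nu\|_K^2$. The entries of $K$ lie in $[0,1]$, so $\rho_0\le2$. Expanding the quadratic $F_t$ at $\beta^t$, and then using Lemma 1, we obtain
$$F_t(\beta^t)-\frac\varepsilon2+\rho_t\ \le\ F_t(\nu)\ \le\ f_s^\star+\frac{\rho_{t-1}}2. \tag{5}$$

Suppose that $F_t(\beta^t)>f_s^\star+\varepsilon$ for every $t\le M$. Then (5) gives $\rho_t<\rho_{t-1}/2-\varepsilon/2$ for each $t$. Hence $\rho_M<2^{1-M}-\varepsilon/2\le0$, which is impossible. The selected iterate therefore has $F_t(\beta^t)\le f_s^\star+\varepsilon$.

Lemma 4 with $m=2048s^2d$ now gives
$$f(\widehat\beta)\le f(\beta^t)+\frac{\langle\omega^t,\beta^t\rangle^2}{4s}=F_t(\beta^t)\le f_s^\star+\varepsilon .$$

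For the running time, the quadratic part of $F_t$ is at most $3$ on $\Delta-\Delta$. If the stopping condition fails at some point, a step of length $\varepsilon/12$ toward a violating $\gamma$ decreases $F_t$ by more than $\varepsilon^2/48$. It therefore suffices to solve each convex quadratic program to accuracy $\varepsilon^2/48$, which an interior-point method does within the stated bound. There are $M$ such programs and at most $p$ pruning steps. □

**Remark 2.** *The number $\min_tF_t(\beta^t)-\varepsilon$ is a computed lower bound on $f_s^\star$. It bounds the suboptimality of any $s$-sparse candidate, including one produced by the projected gradient method of [1].*

### 4.2 Competing with free centers

**Theorem 2.** *Given $w\in\Delta$ and $s$, each of the following can be computed deterministically in a number of operations polynomial in $p$ and $d$.*

*(a) A vector $\widehat\beta\in\Delta$ with at most $512\,s^2d$ nonzero entries and $\|\widehat\beta-w\|_K\le e_s(w)$.*

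*(b) A probability measure $\widehat\mu$ on $\mathbb R^d$ with at most $Cs^4$ atoms and $\|T(\widehat\mu)-T(w)\|\le e_s(w)$. Here $C$ is an absolute constant.*

*Proof.* Put $A=\tau_s(w)$. Let $\nu$ be any probability measure with at most $s$ atoms, and let $P_\nu$ project onto the range of $T(\nu)$. Both $T(w)$ and $T(\nu)$ have trace one, so
$$A\le1-\operatorname{tr}(P_\nu T(w))=\operatorname{tr}\big(P_\nu(T(\nu)-T(w))\big)\le\sqrt s\,\|T(\nu)-T(w)\| .$$
It therefore suffices to achieve error $A/\sqrt s$.

For (a), prune $w$ using $f(\beta)=\|\beta-w\|_K^2$, $\omega=\omega_s(w)$ and $m=512s^2d$. The constant term in $f$ plays no role, and Lemma 4 gives squared error at most $A^2/s$.

For (b), we first move $w$ into a subspace of dimension $O(s^2)$. We may assume $A>0$, since otherwise $w$ has at most $s$ distinct atoms. Set $G=2^{16}s^2$. Take $U$ and $V$ from (2) with $\beta=w$. Let $(v_l)$ be an orthonormal basis of $V$, and let $a_i$ be the projection of $\phi_i$ onto $V$.

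*Choosing a subspace.* For a linear subspace $E\subset\mathbb R^d$ containing $U$, write $x_i=y_i+t_i$ with $y_i\in E$ and $t_i\perp E$. Grade $\mathcal F$ by degree in the variables of $E^\perp$. The degree-$j$ part of $\phi_i$ is isometrically
$$g_i\otimes t_i^{\otimes j}/\sqrt{j!},\qquad g_i=e^{-|t_i|^2/2}\phi_{y_i}.$$
Put $r_i=\phi_i-g_i$ and $R=\sum_iw_i\,r_i\otimes r_i$. Since $V$ lies in degree zero, (2) gives
$$\sum_iw_i\|g_i-a_i\|^2+\operatorname{tr}R\le2A. \tag{6}$$

Start with $E$ spanned by $U$ and the $O(s^2)$ vectors $\sum_iw_i\langle a_i,v_l\rangle\langle a_i,v_{l'}\rangle x_i$. For this $E$ and every larger one,
$$\sum_iw_i\,a_i\otimes a_i\otimes t_i=0. \tag{7}$$

Suppose $\|R\|^2>4A^2/G$. We have $\sum_iw_i\langle r_i,Rr_i\rangle=\|R\|^2$ and $\sum_iw_i\|r_i\|^2\le2A$. Hence some $r_i\ne0$ satisfies $\langle r_i,Rr_i\rangle/\|r_i\|^2>2A/G$. Adjoin $x_i$ to $E$. The new degree-zero space contains both the old one and $r_i$, so $\operatorname{tr}R$ drops by more than $2A/G$. After at most $G$ such steps,
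$$\|R\|^2\le4A^2/G,\qquad\dim E=O(s^2). \tag{8}$$

If $d\le\dim E+G$, part (a) already proves (b). Otherwise choose orthonormal vectors $h_1,\dots,h_G\perp E$. Define $w'$ by dividing each mass $w_i$ equally among the $2G$ points $y_i\pm|t_i|h_l$.

*Comparing $w$ and $w'$.* Let $T_j$ denote the part of $T$ of total degree $j$ in the variables of $E^\perp$. By construction, $T_0(w')=T_0(w)$. By sign symmetry, $T_1(w')=0$.

For $j\ge2$, the part of $T_j(w)$ of bidegree $(l,j-l)$ is a copy of $\sum_iw_i\,g_i\otimes g_i\otimes t_i^{\otimes j}$ divided by $\sqrt{l!(j-l)!}$. The tensor $R$ consists of the parts with $0<l<j$. These carry a fraction $1-2^{1-j}\ge1/2$ of $\|T_j(w)\|^2$. Thus
$$\|T_{\ge2}(w)\|^2\le2\|R\|^2\le8A^2/G .$$
The same bound holds for $w'$. Indeed, its residual operator is a sum of $G$ positive operators, one for each axis $h_l$, with orthogonal ranges and traces at most $2A/G$.

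It remains to bound $\|T_1(w)\|=\sqrt2\,\|\sum_iw_i\,g_i\otimes g_i\otimes t_i\|$. Expand
$$g_i\otimes g_i=a_i\otimes a_i+(g_i-a_i)\otimes g_i+a_i\otimes(g_i-a_i).$$
The first term contributes zero, by (7). The weighted second-moment operator of the vectors $g_i\otimes t_i$ is a compression of $R$. By (6) and (8), the second term therefore satisfies
$$\Big\|\sum_iw_i(g_i-a_i)\otimes g_i\otimes t_i\Big\|^2\le\|R\|_{\rm op}\sum_iw_i\|g_i-a_i\|^2\le\frac{4A^2}{\sqrt G}.$$
The third term is obtained from the second by projecting one factor onto $V$ and permuting factors, so it obeys the same bound. Hence $\|T_1(w)\|^2\le32A^2/\sqrt G$, and
$$\|T(w)-T(w')\|^2\le\frac{32A^2}{\sqrt G}+\frac{32A^2}{G}\le\frac{A^2}{4s}.$$

*Pruning.* The measure $w'$ lies in a subspace of dimension $d'=\dim E+G=O(s^2)$. Each copy of $x_i$ has a feature vector whose projection onto $V$ is still $a_i$. Thus (1) gives $\tau_{2s}(w')\le2A$.

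Apply Lemma 4 in this subspace, with $2s$ in place of $s$, weights $\omega_{2s}(w')$, the squared distance to $w'$ as the loss, and $m=2^{14}s^2d'$. We obtain $O(s^4)$ atoms and squared error at most $A^2/(4s)$. By the triangle inequality, the total error is at most $A/\sqrt s$. □

### 4.3 Lower bounds

For the computational bound, consider distinguishing set systems that have an exact cover by $s$ sets from those with no cover by $g(s)$ sets. This task is NP-hard for $g(s)=Cs$, for every constant $C\ge1$, by a result of Bellare, Goldwasser, Lund and Russell (see [21]). Under the exponential time hypothesis (ETH), it has no polynomial-time algorithm for any computable $g$ [22].

**Theorem 3.**

*(a) For every $d$ and $s=d+1$, there are $p=\binom{d+3}3\ge s^2d/6$ centers in $\mathbb R^d$ and $w\in\Delta$ such that every $\beta\in\Delta$ with $\|\beta-w\|_K\le e_s(w)$ has full support.*

*(b) Suppose an algorithm for Problem 1, with $d$ part of the input, returns $\beta\in\Delta\cap\Sigma_{g(s)}$ with $f(\beta)\le f_s^\star+\varepsilon$ in time polynomial in the input length and $1/\varepsilon$. If $g(s)=O(s)$, then $\mathrm P=\mathrm{NP}$. If $g$ is any computable function, then ETH fails.*

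*Proof of (a).* Let $v(y)\in\mathbb R^p$ list the monomials of degree at most three. Let $\nu$ be uniform on $d+1$ affinely independent points, and put $\bar v=\int v\,d\nu$.

We claim that $\bar v$ is interior to the convex cone generated by $v(\mathbb R^d)$. Otherwise, some nonzero polynomial of degree at most three is nonnegative on $\mathbb R^d$ and vanishes on $\operatorname{supp}\nu$. Nonnegativity forces its degree to be at most two, so it is a sum of squares of affine functions. Each of these vanishes on $\operatorname{supp}\nu$ and is therefore zero, a contradiction.

Hence $\bar v$ is interior to the cone generated by finitely many vectors $v(y_i)$, and this persists under small perturbations of the $y_i$. The determinant $\det[\bar v,v(y_1),\dots,v(y_{p-1})]$ is a nonzero polynomial in the $y_i$. After a generic perturbation, no $p-1$ of these vectors have $\bar v$ in their span. By Carathéodory's theorem, after relabeling, $\bar v=\sum_{i=1}^pw_iv(y_i)$ with $w\ge0$. The constant monomial shows that $w\in\Delta$.

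Set $x_i=\eta y_i$. Uniformly for bounded $y$,
$$k_{\eta y}=\sum_{|\alpha|\le3}\frac{\eta^{|\alpha|}y^\alpha}{\alpha!}\,\partial_x^\alpha k_x\big|_{x=0}+O(\eta^4).$$
These derivatives are linearly independent, since their leading terms are $(z+z')^\alpha$. The rescaled $\nu$ has the same moments as $w$ through degree three, so $e_s(w)=O(\eta^4)$.

If $\beta\in\Delta$ has a zero entry, then $\sum_i\beta_iv(y_i)$ stays a fixed positive distance from $\bar v$. Hence $\|\beta-w\|_K\ge\gamma\eta^3-O(\eta^4)$ for some $\gamma>0$ independent of $\beta$. Taking $\eta$ small proves (a).

*Proof of (b).* Given $S_1,\dots,S_p\subset\{1,\dots,d\}$, set
$$\eta=\frac1{2sd},\qquad x_i=\eta\Big(\mathbb 1_{S_i}-\frac{\mathbb 1}s\Big),\qquad c_i=2(1-|x_i|^2),\qquad\varepsilon=\frac{\eta^2}{s^2}.$$
We have $|x_i-x_j|^2\le\eta^2d$, and $0\le e^{-t}-1+t\le t^2/2$ for $t\ge0$. Thus every $\beta\in\Delta$ satisfies
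$$0\le f(\beta)+1-2\Big|\sum_i\beta_ix_i\Big|^2\le\frac{\eta^4d^2}2=\frac\varepsilon8 .$$

Uniform weights on an exact cover by $s$ sets have $\sum_i\beta_ix_i=0$, so in that case $f_s^\star+1\le\varepsilon/8$. If $\operatorname{supp}\beta$ is not a cover, some coordinate of $\sum_i\beta_ix_i$ equals $-\eta/s$, so $f(\beta)+1\ge2\varepsilon$. Whenever an exact cover by $s$ sets exists, the algorithm therefore returns a cover by at most $g(s)$ sets. This solves the distinguishing task. □

## 5 Application to sparse kernel density estimation

Oracle inequalities for $\ell_1$-penalized density estimators, such as those of [13], assume that the dictionary has low coherence. Theorem 1 removes this assumption for Gaussian dictionaries, with $s^2d$ in place of $s$ in the rate.

Let $h_1,\dots,h_p$ be Gaussian densities on $\mathbb R^d$ with a common covariance and with centers chosen independently of the sample. Write $h_\beta=\sum_i\beta_ih_i$. Given independent observations $Y_1,\dots,Y_n$ from a density $g$, run Algorithm 1 with $\varepsilon=1/(2n)$ on
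$$f(\beta)=\frac1{\|h_1\|_2^2}\Big(\|h_\beta\|_2^2-\frac2n\sum_{l=1}^nh_\beta(Y_l)\Big).$$

**Corollary 1.** *Suppose $\|g\|_\infty\le B$ and $\|h_1\|_\infty\le B$. The output is a mixture of $O(s^2d)$ Gaussians. For an absolute constant $C$, with probability at least $1-\alpha$,*
$$\|h_{\widehat\beta}-g\|_2\le\min_{\nu\in\Delta\cap\Sigma_s}\|h_\nu-g\|_2+C\sqrt{\frac{B\,\big(s^2d\log(2pn)+\log(1/\alpha)\big)}n}.$$

*Proof.* Let $\nu$ attain the minimum, and put
$$m=2048s^2d,\qquad t=2m\log(2pn)+\log(1/\alpha),\qquad\gamma=\sqrt{Bt/n}.$$
Write $\mathcal E(u)=\frac1n\sum_lu(Y_l)-\int ug$.

At most $(2pn)^{2m}$ vectors in $\Delta\cap\Sigma_m$ have all entries in $\frac1{pn}\mathbb Z$. They form a $1/n$-net of $\Delta\cap\Sigma_m$ in $\ell_1$. For $u=h_\beta-h_\nu$, we have $\|u\|_\infty\le B$ and $\int u^2g\le B\|u\|_2^2$. Bernstein's inequality and a union bound show that, with probability at least $1-\alpha$,
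$$\mathcal E(u)\le\sqrt2\,\gamma\|u\|_2+O(\gamma^2)$$
throughout the net. Rounding to the net changes $u$ by at most $B/n$ uniformly and by at most $\sqrt B/n$ in $L^2$. The bound therefore extends to all of $\Delta\cap\Sigma_m$.

Put $a=\|h_{\widehat\beta}-g\|_2$ and $b=\|h_\nu-g\|_2$. Since $\|h_1\|_2^2\le B$, Theorem 1 gives
$$a^2\le b^2+2\mathcal E(h_{\widehat\beta}-h_\nu)+B/n\le b^2+3\gamma(a+b)+O(\gamma^2).$$
Completing the squares yields $a\le b+O(\gamma)$. □

## 6 Conclusions

For Gaussian kernels of a common bandwidth, the global $s$-sparse optimum on the simplex can be matched to any accuracy with sparsity polynomial in $s$ and $d$, however much the kernels overlap. The method applies the greedy selector of [1] to the eigenvalues of a moment operator. Lemma 2 then turns approximate low rank into sparsity.

These guarantees use more than $s$ kernels, which Theorem 3(b) shows is unavoidable for Problem 1 unless $\mathrm P=\mathrm{NP}$. We have not optimized the constants or tested the algorithms numerically. The order $s^2d$ is proved sharp only for Theorem 2(a) with $s=d+1$. We leave open the best sparsity in Theorem 1, the best exponent in Theorem 2(b), and the case of unequal bandwidths.
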